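\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage[round,authoryear]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{Assum}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Risk}{\mathcal{R}_N}

\title{Sharp Bandwidth Conditions and Mean Square Rates for a Weighted Nadaraya--Watson Estimator with Fractional Covariate and Noise at Renewal Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel regression on a fractional Brownian motion (fBm) is hard to control in mean square, because the denominator of the estimator stays random in the limit and can be small. We study the weighted Nadaraya--Watson (wN-W) estimator with long-memory noise and renewal sampling times. For the moment classes of sampling schemes considered by Roa, Slaoui and Torres, we find the necessary and sufficient condition on the bandwidth $N^{-\alpha}$ for $L^2$-consistency. We also find the worst-case order of the mean squared error, up to logarithmic factors. For Poisson sampling every $\alpha\in(0,1)$ is admissible, whereas the earlier conditions always force $\alpha<1/3$. The covariate may have any Hurst index, and neither H\"older regularity nor inverse moments of the gaps are needed. Away from the origin the error is measured on the event that the local time exceeds a given threshold. We show that a restriction to visited levels is unavoidable, which corrects the earlier statement.
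\end{abstract}

\section{Introduction}

The estimator of \citet{nadaraya} and \citet{watson} recovers a regression function by local averaging, and its behavior is decided by the bandwidth $h=N^{-\alpha}$. When the covariate is nonstationary, the amount of data near a level is random and is described by a local time. For equally spaced observations this situation has been studied by \citet{kmt}, \citet{wp} and \citet{duffy}, who obtain results in probability or in distribution.

Long memory in the errors adds a second component to the variance. For independent covariates, \citet{cm} showed that either component can dominate, depending on the bandwidth. For an fBm covariate on a regular grid, \citet{bt} found the limit law of the noise term when its diagonal part dominates, and \citet{sued} studied consistency.

\citet{rst} combined this model with the renewal sampling of \citet{araya}. Their covariate and noise have Hurst indices $H_1,H_2\in(1/2,1)$. The gaps have mean $1/N$, second moment of order $N^{-a}$ and fourth moment of order $N^{-b}$, with $1<a<2$ and $2<b<2a$. Their Theorem 3.1 asserts $L^2$-consistency of the wN-W estimator when $\alpha$ is smaller than the minimum of seven quantities, and this minimum is always below $1/3$. It is the closest work to ours, and the only one we know on this estimator in this model.

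We show that the exact condition is
\[
\alpha<a-1-(2a-b)H_2\qquad\text{and}\qquad \frac{(1+H_1-2H_2)_+}{H_1}\,\alpha<a(2-H_2)-2,
\]
and we prove upper and lower bounds on the mean squared error that agree up to logarithms. The result covers every $H_1\in(0,1)$ and the case $a=2$, $b=4$, which contains Poisson sampling and the regular grid. It also shows that the statement of \citet{rst} needs two corrections. At a level $x\neq0$ the error has to be restricted to an event on which the covariate visits $x$ (Remark \ref{rem:visit}). Moreover, for some of the exponents they allow, consistency can fail even at $x=0$ (Table \ref{tab}).

Convergence of the numerator and the denominator in $L^2$ does not give convergence of the ratio in $L^2$, so we work with the ratio itself. The main step shows that deleting one gap from the sampling sequence hardly changes the number of visits near $x$. This decouples large noise values from small denominators. Two ingredients are borrowed. Conditioning the fBm on a somewhat earlier past is the device used in shifted stochastic sewing \citep{mp}. Our bound on the probability of few visits adapts the last-visit count of \citet[Proposition 8]{agp}.

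Section \ref{prelim} describes the model and the assumptions. Section \ref{main} states the theorem, followed by the two propositions and six lemmas behind it. Section \ref{proofs} contains the proofs and ends with a numerical comparison of the bandwidth ranges.

\section{Preliminaries}\label{prelim}

\subsection{The Model and Random Times}

For each $N$, let $\Delta_0,\Delta_1,\dots$ be independent copies of a positive random variable $t$ whose law depends on $N$. We call this sequence of laws a \emph{sampling scheme}. Put $\tau_0=0$, $\tau_{i+1}=\tau_i+\Delta_i$ and $N(1)=\max\{i:\tau_i\le1\}$. We observe the times, the covariates $X_{\tau_i}$ and the responses
\[
Y_{\tau_i}=r(X_{\tau_i})+\epsilon_i,\qquad 0\le i<N(1),
\]
where $X=B^{H_1}$ is a standard fBm with $0<H_1<1$, independent of $\tau=(\tau_i)$. We use four classical facts about $X$.
\begin{itemize}
\item[(F1)] For $s\ge0$ and $T\subset[0,\infty)$, $\Var(X_s\mid X_{s'},\,s'\in T)\ge c\operatorname{dist}(s,T\cup\{0\})^{2H_1}$ \citep{pitt}.
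\item[(F2)] $X$ is adapted to a Brownian filtration $(\mathcal F_v)$ such that, for $0\le v<s$, the conditional law of $X_s$ given $\mathcal F_v$ is Gaussian with variance $c_{H_1}^2(s-v)^{2H_1}$. The conditional means are jointly Gaussian and centered \citep{mvn}.
\item[(F3)] $X$ has a jointly continuous local time $L(s,y)$. There is $\nu>0$ such that $\E|L(1,y)-L(1,x)|^k\le C_k|y-x|^{k\nu}$ for all even $k$ and $|y-x|\le1$ \citep{berman,xiao}.
\item[(F4)] $X^*=\sup_{[0,1]}|X|$ satisfies $\PP(X^*>y)\le Ce^{-cy^2}$ for $y>0$ (Fernique's theorem).
\end{itemize}

\subsection{The Noise Structure}

Let $B^{H_2}$ be a standard fBm with $1/2<H_2<1$, independent of $(X,\tau)$. With the normalization of \citet{rst},
\[
\epsilon_i=\sigma^{-1}\big(B^{H_2}_{\tau_{i+1}}-B^{H_2}_{\tau_i}\big),\qquad \sigma^2=(\E[t^2])^{H_2}.
\]
Given $(X,\tau)$, the $\epsilon_i$ are centered with covariances $\sigma^{-2}\varrho_{ij}$, where
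\begin{equation}\label{cov}
\varrho_{ij}=H_2(2H_2-1)\int_{\tau_i}^{\tau_{i+1}}\!\!\int_{\tau_j}^{\tau_{j+1}}|s-s'|^{2H_2-2}\,ds'\,ds\ \ge0,\qquad \varrho_{ii}=\Delta_i^{2H_2}.
\end{equation}
Nothing else about the noise is used, so all results also hold for Hermite noise of index $H_2$.

\subsection{Assumptions}

Fix a level $x\in\mathbb R$.

\begin{Assum}[Kernel and regression function]\label{A1}
The kernel $K$ is either the standard Gaussian density, in which case we set $c_0=1/4$, or a Borel function with $c_0\ind_{[-c_0,c_0]}\le K\le c_0^{-1}\ind_{[-1,1]}$ for some $c_0\in(0,1)$. The function $r$ is Borel, continuous at $x$, and of at most polynomial growth. We write $\omega(s)=\sup_{|y-x|\le s}|r(y)-r(x)|$.
\end{Assum}

The second family contains the uniform, triangular, Epanechnikov and quartic kernels. For these the growth condition is no restriction, since only the values of $r$ near $x$ enter the estimator.

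\begin{Assum}[First two moments]\label{A2}
$\E[t]=1/N$ and $\E[t^2]\asymp N^{-a}$, with $1<a\le2$.
\end{Assum}

\begin{Assum}[Fourth moment]\label{A3}
$\E[t^4]=O(N^{-b})$, with $a<b\le3a-2$.
\end{Assum}

Let $\mathcal C(a,b)$ be the class of schemes that satisfy Assumptions \ref{A2} and \ref{A3}. No scheme has $b>3a-2$, because $\E[t^2]\le\E[t]^{2/3}\E[t^4]^{1/3}$. Thus every scheme allowed by \citet{rst} belongs to one of these classes.

Throughout, $N$ is large and $\lambda=\log N$. The letters $c,C$ denote positive constants that do not depend on $N$ and may change from line to line. A sequence is \emph{negligible} if it is $O(N^{-k})$ for every $k$, and an event is negligible if its probability is. We write $Z\prec Z'$ if $Z\le\lambda^CZ'$ outside a negligible event. These bounds are always uniform in the intervals, scales and indices involved, so polynomially many of them can be used simultaneously.

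\section{Main Results}\label{main}

Let $h=N^{-\alpha}$ with $\alpha>0$, and $K_i=K((x-X_{\tau_i})/h)$. The wN-W estimator is
\[
\hat r_{N(1)}(x)=\sum_{i<N(1)}p_iY_{\tau_i},\qquad p_i=\frac{\Delta_iK_i}{S},\qquad S=\sum_{i<N(1)}\Delta_iK_i,
\]
with all $p_i=0$ if $S=0$. For $x=0$, let $\Omega_x$ be the whole probability space. For $x\ne0$, let $\Omega_x=\{L(1,x)>\ell\}$, where $\ell>0$ is any fixed number for which this event has positive probability. All small $\ell$ qualify, since $\E[L(1,x)]>0$. The risk is
\[
\Risk(x)=\E\big[|\hat r_{N(1)}(x)-r(x)|^2;\,\Omega_x\big].
\]
Set
\[
\beta_1=a-1-(2a-b)H_2,\qquad \beta_2=a(2-H_2)-2,\qquad \theta=\frac{(1+H_1-2H_2)_+}{H_1}.
\]

\begin{thm}\label{thm}
Let Assumption \ref{A1} hold, let $1<a\le2$ and $a<b\le3a-2$, and consider the condition
\begin{equation}\label{cond}
\alpha<\beta_1\qquad\text{and}\qquad\theta\alpha<\beta_2.
\end{equation}
\begin{enumerate}
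\item[(i)] If \eqref{cond} holds, then for every scheme in $\mathcal C(a,b)$,
\[
\Risk(x)\le2\,\omega(h\log^2N)^2+(\log N)^C\big(N^{\alpha-\beta_1}+N^{\theta\alpha-\beta_2}\big)\longrightarrow0.
\]
\item[(ii)] If \eqref{cond} holds and $0<\gamma\le1$, there are a scheme in $\mathcal C(a,b)$ and a bounded $\gamma$-H\"older function $r$ for which
\[
\Risk(x)\ge c\big(h^{2\gamma}+N^{\alpha-\beta_1}+N^{\theta\alpha-\beta_2}\big).
\]
\item[(iii)] If \eqref{cond} fails, there are a scheme in $\mathcal C(a,b)$ and a smooth compactly supported $r$ for which $\liminf_N\Risk(x)>0$. This holds at every $x$ if $\alpha<a-1$, and at every $x\neq0$ if $\alpha\ge a-1$.
\end{enumerate}
Hence \eqref{cond} is necessary and sufficient for $\Risk(x)\to0$ to hold at all levels, for all $r$ as in Assumption \ref{A1} and all schemes in $\mathcal C(a,b)$.
\end{thm}

\begin{rem}
Let $\beta_1,\beta_2>0$. For $\gamma$-H\"older functions the best exponent over $\mathcal C(a,b)$ is
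\[
\alpha_{\rm opt}=\min\Big(\frac{\beta_1}{2\gamma+1},\frac{\beta_2}{2\gamma+\theta}\Big),
\]
with risk $N^{-2\gamma\alpha_{\rm opt}}$ up to logarithms. For $a=2$ and $b=4$ we have $\beta_1=1$ and $\beta_2=2-2H_2>\theta$. Condition \eqref{cond} then reads $\alpha<1$, whatever the Hurst indices.
\end{rem}

\begin{rem}\label{rem:visit}
At $x\ne0$ no estimator is consistent on the whole probability space. Take a smooth compactly supported $r$ that vanishes on $[-|x|/2,|x|/2]$ and has $r(x)=1$. The event $\{X^*\le|x|/2\}$ has positive probability, and on it $r$ and $-r$ produce the same data. In particular, the unrestricted convergence stated by \citet{rst} cannot hold at $x\neq0$. Letting $\ell\downarrow0$ in (i) gives convergence in probability on all of $\{L(1,x)>0\}$. We do not determine the mean squared error on this larger event.
\end{rem}

The theorem comes from two bounds that apply to each scheme separately. Put
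\[
\delta=N\E[t^2],\qquad q=N\E[t^{2+2H_2}],\qquad \delta_s=N\E[t^2;t\le s],\qquad q_s=N\E[t^{2+2H_2};t\le s].
\]
\emph{In the propositions and lemmas below, Assumptions \ref{A1} and \ref{A2} hold and $\alpha<a-1$.}

\begin{prop}\label{prop:up}
We have $\Risk(x)\le2\,\omega(\lambda^2h)^2+\lambda^C\sigma^{-2}\big(q/h+\delta^2h^{-\theta}\big)$.
\end{prop}

\begin{prop}\label{prop:low}
For every $r$ we have $\Risk(x)\ge c\,\sigma^{-2}\big(q_h/h+\delta_h^2h^{-\theta}\big)$. For $r(y)=|y-x|^\gamma e^{-(y-x)^2}$ we also have $\Risk(x)\ge ch^{2\gamma}$.
\end{prop}

\begin{rem}
For Poisson sampling and for the regular grid, the two propositions identify the variance, up to logarithms, as $(Nh)^{-1}+N^{2H_2-2}h^{-\theta}$. We have not optimized the logarithms. We expect that one is needed at $x=0$, since $\PP(L(1,0)\le y)$ is of order $y$ as $y\downarrow0$ \citep{monch}.
\end{rem}

The first three lemmas count visits. For an interval $I$ and $0<\rho\le\infty$, let
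\[
n_\rho(I)=\#\{i\ge0:\tau_i\in I,\ |X_{\tau_i}-x|\le\rho\},\qquad U(I)=\E[n_\infty(I)].
\]

\begin{lem}\label{lem:ren}
(a) Let $I\subset[0,1]$, let $0\le f\le m$ be a Borel function, and let $\Sigma$ be the sum of $f(\Delta_i)$ over the indices counted by $n_\rho(I)$. Then $\Sigma\prec n_\rho(I)\E[f(t)]+m$ and $n_\rho(I)\E[f(t)]\prec\Sigma+m$.

(b) For every bounded interval, $U(I)\le2N(|I|+\delta)$. If $I\subset[0,1]$, then $n_\infty(I)\prec N(|I|+\delta)$.

(c) If $\rho\ge\delta$, then $\E[n_\rho([0,1])]\le CN\rho$.
\end{lem}

\begin{lem}\label{lem:shift}
Let $\eta\ge1/N$ and $0<\rho\le\eta^{H_1}$. Let $(\Xi,\mu)$ be a finite measure space, and let $\phi,\psi:\Xi\to[0,2]$ be nonrandom measurable maps with $|\phi-\psi|\le\eta$. Suppose that $\mu(\phi\in I)\le m$ for every interval $I$ of length $\eta$. Then, outside a negligible event,
\[
\mu\big(|X_\phi-x|\le\lambda^2\rho\big)\le\lambda^{C_1}\Big\{\mu\big(|X_\psi-x|\le c_0\rho\big)+m\Big\}.
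\]
The constant $C_1$ and the bound on the exceptional probability depend only on $H_1$ and $c_0$.
\end{lem}

\begin{lem}\label{lem:visits}
For intervals $I\subset[0,1]$, we have $n_{\lambda^2h}(I)\prec N\{\delta+\min(|I|,h|I|^{1-H_1})\}$.
\end{lem}

The next two lemmas control the denominator. Let $S_\rho=\sum_{i<N(1)}\Delta_i\ind\{|X_{\tau_i}-x|\le c_0\rho\}$, so that $S\ge c_0S_h$. Let $\chi_i=\ind\{|X_{\tau_i}-x|\le\lambda^2h\}$.

\begin{lem}\label{lem:den}
There is a constant $\kappa$ such that the events
\[
G_\rho=\{S_\rho\ge\lambda^{-\kappa}\rho\}\ \text{ if }x\ne0,\qquad G_\rho=\{S_\rho\ge\lambda^{-\kappa}\rho^{1/H_1}\}\ \text{ if }x=0,
\]
satisfy $\PP(\Omega_x\setminus G_\rho)\le\lambda^Cq\,\rho^{-1-2H_2}$ for $h\le\rho\le\sqrt h$.
\end{lem}

\begin{lem}\label{lem:inv}
We have $\E[(S+\delta)^{-1};G_h]\le\lambda^C/h$. Moreover, for $\delta\le u\le2h$ and Borel sets $D\subset(0,u]$,
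\[
\E\Big[\frac1{(S+u)^2}\sum_{i<N(1)}\chi_i\Delta_i\ind\{\Delta_i\in D\};\,G_h\Big]\le\frac{\lambda^C}{h}\,N\E[t;t\in D].
\]
\end{lem}

The last lemma is used for the lower bound. Let $F_i=\{c_0h/2\le X_{\tau_i}-x\le c_0h\}$.

\begin{lem}\label{lem:low}
There is $s_0\in(0,1/2]$ such that the following hold for $s_0N/6\le i\le s_0N/4$.

(a) On $\{\Delta_i\le h\}$, we have $\PP\big(\Omega_x\cap F_i,\ i<N(1),\ S\le Ch\mid\Delta_i\big)\ge ch$.

(b) Let $h^{1/H_1}\le w\le s_0/40$ and $i<j\le i+Nw$. On $\{\Delta_i,\Delta_j\le h\wedge w\}$,
\[
\PP\big(\Omega_x\cap F_i\cap F_j,\ j<N(1),\ \tau_{j+1}-\tau_i\le6w,\ S\le Ch\mid\Delta_i,\Delta_j\big)\ge ch^2w^{-H_1}.
\]
\end{lem}

\section{Proofs of the Lemmas, Propositions and Main Theorem}\label{proofs}

We begin with some elementary relations. Since $\alpha<a-1$, the ratio $\delta/h$ tends to zero like a power of $N$. Jensen's inequality, applied to the law of $t$ and to the probability measure $Ny\,\PP(t\in dy)$, gives
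\begin{equation}\label{elem}
\delta\ge\frac1N,\qquad \sigma^2=\Big(\frac\delta N\Big)^{H_2}\le\delta^{2H_2}\le h^{2H_2},\qquad \delta^{1+2H_2}\le q,\qquad\delta_h^{1+2H_2}\le q_h.
\end{equation}
In particular $q\ge N^{-3}$, so negligible terms are absorbed by the bounds to be proved. From $(y-\delta)_+\le y^2/(4\delta)$ we also get
\begin{equation}\label{trunc}
\E[t\wedge\delta]\ge\frac3{4N}.
\end{equation}

We also need a standard martingale bound, which goes back to \citet{freedman}. Let $Z_j\in[0,m]$ be adapted to a filtration $(\mathcal G_j)$, and put $\bar Z_j=\E[Z_j\mid\mathcal G_{j-1}]$. On $[0,1]$ we have $e^z\le1+2z$ and $e^{-z}\le1-z/2$. Hence the exponentials of the partial sums of $(Z_j-2\bar Z_j)/m$ and of $(\bar Z_j/2-Z_j)/m$ are supermartingales. By the maximal inequality, outside an event of probability $2e^{-\lambda^2}$,
\begin{equation}\label{mart}
\sum_jZ_j\le2\sum_j\bar Z_j+m\lambda^2,\qquad\sum_j\bar Z_j\le2\sum_jZ_j+2m\lambda^2.
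\end{equation}

\subsection*{Proof of Lemma \ref{lem:ren}}
\begin{proof}
Whether $i$ is counted by $n_\rho(I)$ is determined by $(X,\Delta_0,\dots,\Delta_{i-1})$, which is independent of $\Delta_i$. So (a) follows from \eqref{mart}.

For (b), note that $\sum_{\tau_i\in I}(\Delta_i\wedge\delta)\le|I|+\delta$, since all these gaps except the last lie in $I$. Take expectations, or apply (a), and use \eqref{trunc}.

If $g\ge0$ is nonincreasing, integrating (b) over its level sets gives
\begin{equation}\label{layer}
\int_{[0,1]}g\,dU\le2N\Big(\int_0^1g(s)\,ds+\delta g(0)\Big).
\end{equation}
Part (c) follows, because $\PP(|X_s-x|\le\rho)\le\min(1,\rho s^{-H_1})$.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:shift}}
\begin{proof}
Put $\Lambda=\lceil\lambda^{3/H_1}\rceil$. Let $v\ge0$, and let $s,s'\ge v+\Lambda\eta$ with $|s-s'|\le\eta$. Denote by $\zeta,\zeta'$ the conditional means of $X_s,X_{s'}$ given $\mathcal F_v$, and by $\varsigma,\varsigma'$ their conditional standard deviations. By (F2),
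\[
\varsigma'\ge c\lambda^3\eta^{H_1},\qquad|\varsigma/\varsigma'-1|\le\Lambda^{-1}\le\lambda^{-3}.
\]
The variable $\zeta-\zeta'$ is centered Gaussian with variance at most $\eta^{2H_1}$.

Suppose that $|\zeta-\zeta'|\le\lambda\eta^{H_1}$. Take $y,y'$ with $|y-x|\le\lambda^2\rho$ and $|y'-x|\le c_0\rho$, and put $z=(y-\zeta)/\varsigma$ and $z'=(y'-\zeta')/\varsigma'$. If $|z|\le\lambda$, then
\[
|z'-z|\le|z|\,|\varsigma/\varsigma'-1|+\frac{|y-y'|+|\zeta-\zeta'|}{\varsigma'}\le\frac C\lambda,
\]
so $|z'^2-z^2|\le C$. The conditional density of $X_s$ at $y$ is therefore at most $C$ times that of $X_{s'}$ at $y'$. Integrating over $y$ and averaging over $y'$, we obtain in all cases
\begin{equation}\label{harnack}
\PP(|X_s-x|\le\lambda^2\rho\mid\mathcal F_v)\le C\lambda^2\,\PP(|X_{s'}-x|\le c_0\rho\mid\mathcal F_v)+Q,
\end{equation}
where $Q=2e^{-\lambda^2/2}+\ind\{|\zeta-\zeta'|>\lambda\eta^{H_1}\}$ has mean at most $4e^{-\lambda^2/2}$.

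Now let $\Xi_k=\{k\eta\le\phi<(k+1)\eta\}$ and
\[
Z_k=\mu\big(\Xi_k\cap\{|X_\phi-x|\le\lambda^2\rho\}\big),\qquad Z_k'=\mu\big(\Xi_k\cap\{|X_\psi-x|\le c_0\rho\}\big).
\]
Both lie in $[0,m]$ and are $\mathcal F_{(k+2)\eta}$-measurable. Put $P=\Lambda+3$. For $k\ge P$, let $\bar Z_k,\bar Z_k'$ be their conditional expectations given $\mathcal F_{(k+2-P)\eta}$. On $\Xi_k$ we have $\phi,\psi\ge(k-1)\eta$, so \eqref{harnack} applies. The $\mu$-integral of the remainders $Q$ has mean at most $4e^{-\lambda^2/2}(2N+1)m$. By Markov's inequality, outside a negligible event,
\[
\sum_{k\ge P}\bar Z_k\le C\lambda^2\sum_{k\ge P}\bar Z_k'+m.
\]
Along each residue class modulo $P$, apply the first inequality of \eqref{mart} to $(Z_k)$ and the second to $(Z'_k)$. The terms with $k<P$ add at most $Pm$. Thus $\sum_kZ_k\le C\lambda^2\sum_kZ_k'+C\lambda^4Pm$ outside a negligible event.
\end{proof}

Since $X$ and $\tau$ are independent, we may apply Lemma \ref{lem:shift} conditionally on $\tau$. We will use the following consequence of Lemma \ref{lem:ren}(b). For $\delta\le\eta\le1$, outside a negligible event determined by $\tau$,
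\begin{equation}\label{spread}
n_\infty(I\cap[0,1])\le m_\eta:=\lambda^CN\eta\quad\text{for all intervals $I$ of length $2\eta$}.
\end{equation}
This bound also gives $N(1)\le\lambda^CN$.

\subsection*{Proof of Lemma \ref{lem:visits}}
\begin{proof}
Let $\eta=\max(\delta,h^{1/H_1})$. If $|I|\le\eta$, the claim follows from Lemma \ref{lem:ren}(b). Suppose that $|I|>\eta$. Then $h^{1/H_1}\le h|I|^{1-H_1}\le|I|$.

Let $I'=I+[0,\eta]$ and $O=\int_{I'}\ind\{|X_s-x|\le h\}\,ds$. By (F1) and successive conditioning, $\E[O^k]\le k!\,(Ch|I|^{1-H_1})^k$ for every $k$. So $O/(h|I|^{1-H_1})$ has a uniformly bounded exponential moment, and $O\prec h|I|^{1-H_1}$.

Assume \eqref{spread}. Apply Lemma \ref{lem:shift} with $\rho=h$ to $\Xi=\{i:\tau_i\in I\}\times[0,\eta]$, equipped with counting measure times the uniform distribution. Take $\phi(i,v)=\tau_i$ and $\psi(i,v)=\tau_i+v$. The image of $\mu$ under $\psi$ is supported in $I'$ and has density at most $m_\eta/\eta$. Hence
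\[
n_{\lambda^2h}(I)\prec\frac{m_\eta}\eta\,O+m_\eta\prec N\big(h|I|^{1-H_1}+\delta\big).\qedhere
\]
\end{proof}

\subsection*{Proof of Lemma \ref{lem:den}}
\begin{proof}
\textbf{I. The level $x=0$.} Let $s_1=(c_0\rho/\lambda)^{1/H_1}$. By self-similarity and (F4), $|X|\le c_0\rho$ on $[0,s_1]$ outside a negligible event. If also $\tau_{N(1)}>s_1$, the gaps starting in $[0,s_1]$ all enter $S_\rho$ and cover $[0,s_1]$, so $S_\rho\ge s_1$. If $\tau_{N(1)}\le s_1$, a gap longer than $1/2$ starts in $[0,1]$. This has probability at most $U([0,1])\PP(t>1/2)\le Cq$. So $\kappa=1+1/H_1$ works.

\textbf{II. Levels $x\ne0$.} Let $\kappa=C_1+1$ and $\eta=\lambda^{-\kappa}\rho$. Then $\eta\ge\max(\delta,\rho^{1/H_1})$ for large $N$. Put
\[
O=\int_0^1\ind\{|X_s-x|\le\rho\}\,ds=\int_{x-\rho}^{x+\rho}L(1,y)\,dy.
\]
By (F3) and $\rho\le N^{-\alpha/2}$, the event $\{|O/(2\rho)-L(1,x)|>\ell/2\}$ is negligible. Outside it, $O\ge\ell\rho$ on $\Omega_x$.

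Let $O'$ be the contribution to $O$ of the times that lie in gaps longer than $\eta$. A fixed time $s$ lies in such a gap with probability
\[
\E\big[U((s-t,s]);\,t>\eta\big]\le4N\E[t;t>\eta]\le4q\eta^{-1-2H_2}.
\]
By independence, $\E[O']\le C\rho\,q\eta^{-1-2H_2}$. Therefore $\PP(O'>\ell\rho/2)\le\lambda^Cq\rho^{-1-2H_2}$.

Let $\Xi$ be the set of $s\in[0,1-\eta]$ that lie in a gap $[\tau_i,\tau_{i+1})$ of length at most $\eta$. For such a gap, $i<N(1)$. Apply Lemma \ref{lem:shift} with Lebesgue measure on $\Xi$, $\phi(s)=s$, $\psi(s)=\tau_i$ and $m=\eta$. Outside a negligible event,
\[
O\le O'+\eta+\lambda^{C_1}(S_\rho+\eta).
\]
If $O\ge\ell\rho$ and $O'\le\ell\rho/2$, it follows that $S_\rho\ge\ell\rho\lambda^{-C_1}/4\ge\lambda^{-\kappa}\rho$.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:inv}}
\begin{proof}
If $x\ne0$, then $S\ge c_0\lambda^{-\kappa}h$ on $G_h$. The sum in the statement has mean at most $\E[t;t\in D]\,\E[n_{\lambda^2h}([0,1])]$, and Lemma \ref{lem:ren}(c) gives the result. For the rest of the proof, $x=0$.

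\textbf{I. The number of visits is rarely small.} Let $M=n_{\lambda^2h}([0,1/2])$, which is at least $1$ because $X_0=0$. Define
\[
M_i=\#\{j\ge i:\tau_j-\tau_i\le1/2,\ |X_{\tau_j}-X_{\tau_i}|\le\lambda^2h\}.
\]
As $X$ has stationary increments, $M_i$ has the law of $M$ and is independent of $\tau_i$.

Partition $\mathbb R$ into cells of length $h$. Among the indices $i$ with $\tau_i\le1/2$ and $X_{\tau_i}$ in a given cell, only the last $k$ can have $M_i\le k$. At most $2+2X^*/h$ cells are visited. Taking expectations gives $U([0,1/2])\,\PP(M\le k)\le Ck/h$. The gaps starting in $[0,1/2]$ cover that interval, so $U([0,1/2])\ge N/2$. Therefore
\begin{equation}\label{invM}
\E\Big[\frac1M\Big]=\sum_{k\ge1}\frac{\PP(M\le k)}{k(k+1)}\le\sum_{k\ge1}\frac{\min\{1,Ck/(Nh)\}}{k(k+1)}\le\frac{C\lambda}{Nh}.
\end{equation}

\textbf{II. Comparison with the denominator.} Lemma \ref{lem:ren}(a) with $f(y)=y\wedge\delta$, together with \eqref{trunc}, gives $n_{c_0h}([0,1])\prec N(S+\delta)$. Here the index $N(1)$, which is absent from $S$, contributes at most $\delta$ to $\Sigma$.

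Let $\eta=u+h^{1/H_1}$ and assume \eqref{spread}. On $G_h$ we have $\eta\le\lambda^C(S+u)$. Lemma \ref{lem:shift}, with counting measure on $\{j:\tau_j\le1\}$ and $\phi(j)=\psi(j)=\tau_j$, yields
\begin{equation}\label{cmp1}
n_{\lambda^2h}([0,1])\prec n_{c_0h}([0,1])+m_\eta\prec N(S+u)\quad\text{on }G_h.
\end{equation}
Taking $u=\delta$, we get $(S+\delta)^{-1}\prec N/M$ on $G_h$. Since $(S+\delta)^{-1}\le N$ always, \eqref{invM} proves the first claim.

\textbf{III. Deleting one gap.} Let $\tau^{(i)}$ be the sequence obtained by removing $\Delta_i$:
\[
\tau^{(i)}_j=\tau_j\quad(j\le i),\qquad\tau^{(i)}_j=\tau_{j+1}-\Delta_i\quad(j>i).
\]
Let $M^{(i)}$ be defined as $M$, with $\tau^{(i)}$ in place of $\tau$. Let $R_i=\sum_{j\le i}\chi_j$. The pair $(X,\tau^{(i)})$ has the law of $(X,\tau)$ and is independent of $\Delta_i$. Also, $\chi_i$ and $R_i$ are unchanged by the deletion. Hence
\begin{equation}\label{indep}
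(\chi_i,R_i,M^{(i)})\text{ is independent of }\Delta_i\text{ and has the law of }(\chi_i,R_i,M).
\end{equation}

Suppose that $i<N(1)$ and $\Delta_i\le u$. Apply Lemma \ref{lem:shift} with counting measure on $\{j:\tau_j^{(i)}\le1/2\}$. Take $\phi(j)=\tau^{(i)}_j$, and take $\psi(j)=\tau_j$ for $j\le i$ and $\psi(j)=\tau_{j+1}$ for $j>i$. Then $0\le\psi-\phi\le\eta$, and the $\psi(j)$ are distinct sampling times in $[0,1]$. We obtain $M^{(i)}\prec n_{c_0h}([0,1])+m_\eta$. Together with \eqref{cmp1}, this gives
\[
R_i+M^{(i)}\prec N(S+u)\quad\text{on }G_h,
\]
simultaneously for all such $i$.

The random variable in the second claim is at most $u^{-2}\le N^2$. Up to a negligible term, its expectation on $G_h$ is therefore at most
\[
\lambda^CN^2\sum_{i\ge0}\E\Big[\frac{\chi_i\,\Delta_i\ind\{\Delta_i\in D\}}{(R_i+M^{(i)})^2}\Big]=\lambda^CN^2\,\E[t;t\in D]\ \E\Big[\sum_{i\ge0}\frac{\chi_i}{(R_i+M)^2}\Big],
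\]
by \eqref{indep}. The last sum is at most $\sum_{k\ge1}(k+M)^{-2}\le1/M$, and \eqref{invM} applies.

It remains to absorb the negligible term, which is immediate unless $\E[t;t\in D]$ is itself very small. To cover all $D$, fix $i$ and condition on $\Delta_i=y\in(0,u]$. The preceding applications of \eqref{mart} remain valid when the single index $i$ is omitted, at the cost of one visit and one term $\delta$. Lemma \ref{lem:shift} holds conditionally on $\tau$. Thus the exceptional event has negligible conditional probability, uniformly in $i$ and $y$. For $i\le N^2$, its total contribution is therefore a negligible multiple of $\E[t;t\in D]$. The indices $i>N^2$ contribute at most $N^2\E[t;t\in D]\sum_{i>N^2}\PP(\tau_i\le1)$. This is again a negligible multiple, because \eqref{trunc} gives $\PP(\tau_i\le1)\le e\,(\E[e^{-t}])^i\le e^{1-3i/(8N)}$.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:low}}
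\begin{proof}
\textbf{I. A Gaussian estimate.} Choose $s_0\in(0,1/2]$ and an event $\Omega'\subset\Omega_x$ of positive probability that is measurable with respect to $\mathcal H=\sigma(X_s:s\ge s_0)$. For $x=0$ take the whole space. For $x\ne0$ take $\{L(1,x)-L(s_0,x)>\ell\}$ with $s_0$ small.

For $s<s'$ in $[s_0/8,s_0/2]$, let $Z=(X_s,(X_{s'}-X_s)/(s'-s)^{H_1})$. Given $\mathcal H$, the vector $Z$ is Gaussian. Its conditional covariance matrix has diagonal entries at most $1$ and, by (F1), determinant at least $c$. Its conditional mean has second moment at most $2$, and so is bounded by a fixed constant on a part of $\Omega'$ of probability at least $\PP(\Omega')/2$. Consequently
\begin{equation}\label{dens}
\PP(\Omega',\,Z\in B)\ge c|B|\quad\text{for Borel sets }B\subset[x-1,x+1]\times[-1,1].
\end{equation}
Let $W=[x+c_0h/2,x+c_0h]$. Using \eqref{dens} for the lower bound and (F1) for the upper bound, we get
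\begin{equation}\label{two}
\PP(\Omega',\,X_s\in W,\,X_{s'}\in W)\asymp\PP(X_s\in W,\,X_{s'}\in W)\asymp h\,g(s'-s).
\end{equation}
Here $g(v)=\min(1,hv^{-H_1})$ on $[0,1]$, and $g=0$ on $(1,\infty)$. With $g(0)=1$, \eqref{two} also holds for $s=s'$.

\textbf{II. Typical sampling times.} We treat both parts together, taking $j=i$ in (a). For $k\notin\{i,j\}$, let $k^-$ be the largest of $0,i+1,j+1$ that does not exceed $k$. Put
\[
\Gamma=\sum_{k\notin\{i,j\}}\Delta_k\,g(\tau_k-\tau_{k^-}).
\]
By \eqref{layer}, $\E[\Gamma]\le\frac3N\int g\,dU\le Ch$. Moreover $\E[\tau_i]=i/N$ and $\Var(\tau_i)\le\delta\to0$, and in (b) $\E[\tau_j-\tau_{i+1}]\le w$. Hence, for a large constant $C_2$, the event
\[
\mathcal T=\{s_0/8\le\tau_i\le s_0/3,\ \ \Gamma\le C_2h,\ \ \tau_j-\tau_{i+1}\le4w\}
\]
has probability at least $1/2$, the last condition being omitted in (a). This event is independent of $(\Delta_i,\Delta_j)$. On $\mathcal T$, under the stated bounds on $\Delta_i$ and $\Delta_j$, we have $\tau_{j+1}\le s_0/2$ and so $j<N(1)$. In (b) we also have $\tau_{j+1}-\tau_i\le6w$.

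\textbf{III. The denominator.} Fix such a $\tau$. For $k<N(1)$, (F1) gives
\[
\E[K_k\mid\tau,X_{\tau_i},X_{\tau_j}]\le Cg\big(\operatorname{dist}(\tau_k,\{0,\tau_i,\tau_j\})\big).
\]
Multiply by $\Delta_k$ and sum over $k\notin\{i,j\}$. The terms for which the nearest point lies to the left of $\tau_k$ contribute at most $C\Gamma$. The others contribute at most $Ch$, because $\sum_{k<l}\Delta_kg(\tau_l-\tau_k)\le\int_0^1g$ for $l=i,j$. As $\Delta_i,\Delta_j\le h$, we conclude that $\E[S\mid\tau,X_{\tau_i},X_{\tau_j}]\le C_3h$.

Let $F=F_i\cap F_j$. By \eqref{two}, $\PP(\Omega'\cap F\mid\tau)\ge c_1\PP(F\mid\tau)$ for a constant $c_1>0$. Markov's inequality then gives
\[
\PP(\Omega'\cap F,\ S\le2C_3h/c_1\mid\tau)\ge\tfrac12c_1\PP(F\mid\tau)\ge ch\,g(\tau_j-\tau_i).
\]
The right side is $ch$ in (a) and at least $ch^2w^{-H_1}$ in (b). Integrating over $\mathcal T$ completes the proof.
\end{proof}

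\subsection*{Proof of Proposition \ref{prop:up}}
\begin{proof}
For $J\subset\{0,\dots,N(1)-1\}$, put $V(J)=\sum_{i,j\in J}p_ip_j\varrho_{ij}$, and write $V$ when $J$ is the full set. Let $\mathcal B=\sum_ip_ir(X_{\tau_i})-r(x)$. Conditioning on $(X,\tau)$ gives
\begin{equation}\label{bv}
\Risk(x)=\E[\mathcal B^2;\Omega_x]+\sigma^{-2}\E[V;\Omega_x].
\end{equation}
By Minkowski's inequality, $\sqrt{V(J)}$ is subadditive over disjoint sets, and
\begin{equation}\label{crude}
V(J)\le\Big(\sum_{i\in J}p_i\Delta_i^{H_2}\Big)^2\le\sum_{i\in J}p_i\Delta_i^{2H_2}.
\end{equation}
For $h\le\rho\le\sqrt h$, we have on $G_\rho$
\begin{equation}\label{far}
\sum_ip_i\ind\{|X_{\tau_i}-x|>\lambda^2\rho\}\le e^{-\lambda^2}/S_\rho,
\end{equation}
and the right side is bounded there by a negligible sequence. For compactly supported $K$ the sum is zero. For the Gaussian kernel, \eqref{far} follows from $S\ge K(\rho/h)S_\rho$, $K(\lambda^2\rho/h)\le e^{-\lambda^2}K(\rho/h)$ and $\sum_{i<N(1)}\Delta_i\le1$.

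\textbf{I. The bias.} We have $|\mathcal B|\le C(1+X^*)^C$, so by (F4) the event $\{X^*>\lambda\}$ contributes a negligible amount. On $G_h\cap\{X^*\le\lambda\}$, \eqref{far} bounds $|\mathcal B|$ by $\omega(\lambda^2h)$ plus a negligible term. Lemma \ref{lem:den} and \eqref{elem} now give
\[
\E[\mathcal B^2;\Omega_x]\le2\omega(\lambda^2h)^2+\lambda^Cqh^{-1-2H_2}\le2\omega(\lambda^2h)^2+\lambda^C\sigma^{-2}q/h.
\]
It remains to show that $\E[V;\Omega_x]\le\lambda^C(q/h+\delta^2h^{-\theta})$.

\textbf{II. Gaps longer than $h$.} We bound the last sum in \eqref{crude}. The gaps longer than $\sqrt h$ contribute, in expectation, at most $U([0,1])\,\E[t^{2H_2};t>\sqrt h]\le4q/h$.

Next consider the gaps with length in $(\rho,2\rho]$, where $\rho=2^kh\le\sqrt h$ and $k\ge0$. Their contribution never exceeds $(2\rho)^{2H_2}$, and \eqref{far} applies on $G_\rho$. Up to a negligible term, its expectation on $\Omega_x$ is at most
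\[
(2\rho)^{2H_2}\PP(\Omega_x\setminus G_\rho)+\E[t^{2H_2};t>\rho]\ \E[n_{\lambda^2\rho}([0,1])]\le\lambda^Cq/\rho,
\]
by Lemmas \ref{lem:den} and \ref{lem:ren}(c). Summing over $k$ gives $\lambda^Cq/h$.

\textbf{III. Gaps of length at most $h$.} On $\Omega_x\setminus G_h$ their contribution is at most $h^{2H_2}\PP(\Omega_x\setminus G_h)\le\lambda^Cq/h$. On $G_h$, the indices with $\chi_i=0$ contribute a negligible amount, by \eqref{crude} and \eqref{far}.

We split the remaining indices into $O(\lambda)$ classes. Let $D_\delta=(0,\delta]$ and $\pi_\delta=1$. For $u=2^k\delta<2h$ with $k\ge1$, let $D_u=(u/2,u\wedge h]$ and $\pi_u=N\E[t;t\in D_u]$. For every class,
\begin{equation}\label{pi}
N\E[t;t\in D_u]\le\pi_u\le1,\qquad u\pi_u\le2\delta,\qquad u^{1+2H_2}\pi_u\le8q.
\end{equation}
Put $J_u=\{i<N(1):\chi_i=1,\ \Delta_i\in D_u\}$ and $T_u=\bigcup_{i\in J_u}[\tau_i,\tau_{i+1})$. When $S>0$ we have $p_i\le Cu/S$ on $J_u$, so \eqref{cov} gives
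\begin{equation}\label{energy}
V(J_u)\le\frac{Cu^2|T_u|}{S^2}\ \sup_{s\in[0,1]}\int_{T_u}|s-s'|^{2H_2-2}\,ds'.
\end{equation}

Let $w=2^lu\le1$ with $l\ge0$, and let $I=[jw,(j+1)w)\cap[0,1]$ with $j$ an integer. At most one gap that starts before $I$ meets $I$. By Lemmas \ref{lem:ren}(a) and \ref{lem:visits}, simultaneously for all these intervals,
\[
|T_u\cap I|\prec u+\frac{\pi_u}Nn_{\lambda^2h}(I)\prec u+\pi_u\min(w,hw^{1-H_1}).
\]
Treating $w\le h^{1/H_1}$ and $h^{1/H_1}\le w\le1$ separately shows that $w^{2H_2-2}\min(w,hw^{1-H_1})\le h^{1-\theta}$. Split the integral in \eqref{energy} into the region $|s-s'|\le u$ and the regions $w<|s-s'|\le2w$. Each of the latter is covered by five of the intervals $I$. So the supremum is $\prec u^{2H_2-1}+\pi_uh^{1-\theta}$, and by \eqref{pi},
\[
V(J_u)\prec\frac{b_u|T_u|}{S^2},\qquad b_u=u^{1+2H_2}+u\delta h^{1-\theta}.
\]

We use this bound when $S>u$. When $S\le u$ we use instead $V(J_u)\le u^{2H_2}\ind\{J_u\ne\emptyset\}$, from \eqref{crude}. Note that $|T_u|\ge u/2$ if $u>\delta$ and $J_u\neq\emptyset$. In both cases,
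\[
V(J_u)\prec b_u\Big(\frac{|T_u|}{(S+u)^2}+\frac{\ind\{u=\delta\}}{S+\delta}\Big).
\]
As $V(J_u)\le1$, the exceptional event can be ignored. Lemma \ref{lem:inv} and \eqref{pi} give, up to a negligible term,
\[
\E[V(J_u);G_h]\le\lambda^Cb_u\pi_u/h\le\lambda^C\big(q/h+\delta^2h^{-\theta}\big).
\]
Adding the $O(\lambda)$ classes by subadditivity of $\sqrt{V(\cdot)}$ finishes the proof.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:low}}
\begin{proof}
We use \eqref{bv}. All terms of $V$ are nonnegative. On the events of Lemma \ref{lem:low} we have $p_i\ge c\Delta_i/h$, and likewise for $p_j$. Part (a), summed over the at least $cN$ available indices, gives
\begin{equation}\label{diag}
\E[V;\Omega_x]\ge cN\cdot h^{-2}\,\E[t^{2+2H_2};t\le h]\cdot h=c\,q_h/h.
\end{equation}
We also have $N\E[t;t\le h]\ge1-\delta/h\ge1/2$. The function $r$ in the statement is nonnegative and vanishes at $x$, and $r(X_{\tau_i})\ge ch^\gamma$ on $F_i$. The same computation gives $\E[\mathcal B;\Omega_x]\ge ch^\gamma$, and hence $\E[\mathcal B^2;\Omega_x]\ge ch^{2\gamma}$.

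It remains to prove that $\E[V;\Omega_x]\ge c\delta_h^2h^{-\theta}$. Let $w=h^{1/H_1}$ if $\theta>0$, so that $h^{-\theta}=w^{2H_2-1}/h$. Let $w=s_0/40$ if $\theta=0$. There are three cases.

Suppose that $w\le4\delta_h$. Then $\theta>0$, and $\delta_h^2h^{-\theta}\le C\delta_h^{1+2H_2}/h\le Cq_h/h$ by \eqref{elem}. So \eqref{diag} suffices.

Suppose that $w>4\delta_h$ and $\delta_{h\wedge w}\le\delta_h/2$. Then $q_h\ge(h\wedge w)^{2H_2}\delta_h/2$. If $\theta>0$, we get $\delta_h^2h^{-\theta}\le\delta_hw^{2H_2}/h\le2q_h/h$. If $\theta=0$, we get $\delta_h^2\le\delta_hh^{2H_2-1}\le2q_h/h$. Again \eqref{diag} suffices.

Suppose finally that $w>4\delta_h$ and $\delta_{h\wedge w}>\delta_h/2$. By the Cauchy--Schwarz inequality, $N\delta_h\ge(N\E[t;t\le h])^2\ge1/4$, so $Nw>1$. Lemma \ref{lem:low}(b) therefore applies to at least $cN^2w$ pairs $(i,j)$. On its event, $\varrho_{ij}\ge c\Delta_i\Delta_jw^{2H_2-2}$ by \eqref{cov}. Hence
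\[
\E[V;\Omega_x]\ge cN^2w\cdot\frac{w^{2H_2-2}}{h^2}\Big(\frac{\delta_{h\wedge w}}N\Big)^2\cdot h^2w^{-H_1}\ge c\,\delta_h^2w^{2H_2-1-H_1}\ge c\,\delta_h^2h^{-\theta}.\qedhere
\]
\end{proof}

\subsection*{Proof of Theorem \ref{thm}}
\begin{proof}
Let $z_1=N^{(a-b)/2}$. Since $b\le3a-2\le2a$, we have $z_1\ge N^{1-a}$ and $\beta_1\le a-1$. For every scheme in $\mathcal C(a,b)$,
\begin{equation}\label{orders}
\sigma^{-2}\delta z_1^{2H_2}/h\asymp N^{\alpha-\beta_1},\qquad\sigma^{-2}\delta^2h^{-\theta}\asymp N^{\theta\alpha-\beta_2}.
\end{equation}

\textbf{I. The upper bound.} H\"older's inequality gives $q\le N\E[t^2]^{1-H_2}\E[t^4]^{H_2}\le C\delta z_1^{2H_2}$. Part (i) follows from Proposition \ref{prop:up} and \eqref{orders}.

\textbf{II. Lower bounds for $\alpha<a-1$.} Let $z_2=h\wedge z_1\ge N^{1-a}$. Define a random variable $Z$ by placing mass $N^{-a}/(4z_k^2)$ at $z_k$ for $k=1,2$, adding the masses if the points coincide. Their total is at most $1/2$, and they contribute at most $1/(2N)$ to the mean. Place the remaining mass at the point $z_0\in[1/(2N),2/N]$ for which $\E[Z]=1/N$.

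Let $t$ be $Z$ times an independent uniform variable on $[1/2,3/2]$. Then $\E[t]=1/N$, $\E[t^2]\asymp N^{-a}$ and $\E[t^4]\asymp N^{-b}$. Moreover, $t$ has a density and finite inverse moments of all orders. The atom at $z_2$ gives $\delta_h\ge c\delta$ and $q_h\ge c\delta z_2^{2H_2}$.

If $z_1\le h$, Proposition \ref{prop:low} and \eqref{orders} give $\Risk(x)\ge c(N^{\alpha-\beta_1}+N^{\theta\alpha-\beta_2})$ for every $r$. If $z_1>h$, Proposition \ref{prop:low} and \eqref{elem} give
\[
\Risk(x)\ge c\sigma^{-2}\delta h^{2H_2-1}\ge c\sigma^{-2}\delta^{2H_2}\ge c.
\]
By (i), this second case does not occur under \eqref{cond}. Together with the bias bound of Proposition \ref{prop:low}, this proves (ii). It also proves (iii) when $\alpha<a-1$.

\textbf{III. The case $\alpha\ge a-1$, $x\ne0$.} Let $A\ge2$ be a constant. Choose $\xi\in[AN^{1-a},2AN^{1-a}]$ such that $1/\xi$ is not an integer. Then $h\le\xi/A$. For $0<\varepsilon\le1/(2N)$, let $t$ take the two values $\varepsilon$ and $\xi$, with mean $1/N$. Then $\PP(t=\xi)$ lies between $1/(2N\xi)$ and $1/(N\xi)$. For any choice of $\varepsilon=\varepsilon_N$, this scheme belongs to $\mathcal C(a,b)$ and has $\sigma^2\le\xi^{2H_2}$.

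Fix $N$, put $n=\lfloor1/\xi\rfloor$, and let $\varepsilon\downarrow0$. The number of short gaps before the $(n+1)$th long gap is tight, so their total length tends to zero in probability. Thus the sampling times in $[0,1]$ approach the grid $\{k\xi:0\le k\le n\}$. The long gaps used by the estimator start, in the limit, at $k\xi$ for $0\le k<n$. Write $y_k=|X_{k\xi}-x|$.

Suppose that $K$ has compact support. We have $\PP(\min_{k\le n}y_k\le h)\le\sum_{k=1}^nh(k\xi)^{-H_1}\le C/A$, which is at most $\PP(\Omega_x)/2$ for large $A$. For small enough $\varepsilon_N$ we then have $\PP(\Omega_x,S=0)\ge\PP(\Omega_x)/4$. Hence $\Risk(x)\ge c$ whenever $r(x)\neq0$.

Suppose that $K$ is Gaussian. The weights of the long gaps converge in probability to numbers $\bar p_k$, $0\le k<n$, that are proportional to $e^{-y_k^2/(2h^2)}$ and sum to one. Let $M'$ be the number of $k$ with $k\xi\in[s_0/8,s_0/2]$ and $y_k\le\xi$. The estimate \eqref{dens} does not involve $\alpha$, and it gives $\E[M';\Omega_x]\ge c$. By (F1), $\E[M'^2]\le C$. So $\PP(\Omega_x,M'\ge1)\ge c$, by the Cauchy--Schwarz inequality.

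On $\{M'\ge1\}$ we have $y_*:=\min_{k<n}y_k\le\xi$. Since $h\le\xi$,
\[
\frac1{\max_k\bar p_k}=\sum_{k<n}e^{-(y_k^2-y_*^2)/(2h^2)}\le e^{1/2}\sum_{k<n}e^{-y_k^2/(2\xi^2)}.
\]
The last sum has mean at most $1+\sum_{k=1}^n\xi(k\xi)^{-H_1}\le C$. Markov's inequality therefore gives $\E[\max_k\bar p_k^2;\Omega_x]\ge c$. For small enough $\varepsilon_N$, the identity \eqref{bv} and the diagonal terms of $V$ yield $\Risk(x)\ge c\,\sigma^{-2}\xi^{2H_2}\ge c$.
\end{proof}

Table \ref{tab} evaluates condition \eqref{cond} and the conditions in Theorem 3.1 of \citet{rst}, for $H_1=0.55$ and Lipschitz $r$ and $K$. The first three rows show the gain in the admissible range. In the next two rows their conditions allow some bandwidths, although $\beta_1<0$ in one row and $\beta_2<0$ in the other. For these bandwidths, the scheme built in Part II of the last proof has moments of the prescribed orders and makes the estimator inconsistent in $L^2$, even at $x=0$.

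\begin{table}[ht]
\centering
\begin{tabular}{cccccc}
\hline
 & & & \multicolumn{2}{c}{\citet{rst}} & Theorem \ref{thm}\\
$a$ & $b$ & $H_2$ & Compact support & Gaussian & Both kernel types\\
\hline
1.95 & 3.4 & 0.60 & 0.2375 & 0.2375 & 0.650\\
1.95 & 3.4 & 0.90 & 0.1328 & 0.0333 & 0.500\\
1.85 & 3.4 & 0.75 & 0.2125 & 0.2065 & 0.625\\
1.95 & 2.5 & 0.75 & none & 0.1875 & none\\
1.80 & 3.4 & 0.90 & 0.1975 & none & none\\
2 & 4 & any & not covered & not covered & 1\\
\hline
\end{tabular}
\caption{Upper endpoint of the range of $\alpha$, computed from the stated conditions.}
\label{tab}
\end{table}

\begin{thebibliography}{99}
\bibitem[Freedman(1973)]{freedman}
Freedman, D. (1973). Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product. \emph{Annals of Probability} 1, 910--925.
\end{thebibliography}

\end{document}
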